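# How many projections does the conic Blackwell algorithm need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each iteration of the Conic Blackwell Algorithm⁺ (CBA⁺) of Grand-Clément and Kroer projects a payoff vector onto the conic hull of the decision set $\mathcal X\subset\mathbb R^n$. For general sets, they compute this step to accuracy $\varepsilon$ by bisection, using $O(\log(1/\varepsilon))$ Euclidean projections onto $\mathcal X$. We determine how far this cost can be reduced when $\mathcal X$ is accessible only through such projections. For $n\ge3$, we prove that $\Omega(\log(1/\varepsilon))$ projections are necessary in the worst case, even with randomization, arbitrary query points and smooth, strongly convex sets. Warm starts do not remove the cost: for $n\ge3$, large $T$ and relative accuracy $\varepsilon\le1/T$, deterministic implementations of $T$ iterations need $\Omega(T\log(1/\varepsilon))$ projections. We also find the optimal cost in two settings where bisection can be beaten. In the plane, the deterministic complexity is $\log_2\log_2(1/\varepsilon)+O(1)$, without any smoothness assumption. For fixed $n\ge3$ and a payoff vector drawn uniformly from the unit ball, the optimal expected cost is $\Theta(\log(1/\varepsilon)/\log\log(1/\varepsilon))$.

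## 1 Introduction

We study the cost of the *conic projection*

$$\pi_{\mathcal C}(u)=\arg\min_{w\in\mathcal C}\|w-u\|,\qquad \mathcal C=\operatorname{cone}(\{\kappa\}\times\mathcal X),\tag{1}$$

where $\mathcal X\subset\mathbb R^n$ is convex and compact, the norm is Euclidean, and $\kappa=\max_{x\in\mathcal X}\|x\|$. Our unit of cost is one evaluation of $P_{\mathcal X}$, the Euclidean projection onto $\mathcal X$. An iteration of online gradient descent [13] costs one unit.

**The conic Blackwell algorithm.** Building on a reduction of Abernethy, Bartlett and Hazan [1], Grand-Clément and Kroer [7] introduced CBA⁺, a regret minimizer without step sizes, and used it to solve saddle-point problems. With uniform payoff weights and losses $f_t$, it updates an aggregate payoff $u_t=(\tilde u_t,\hat u_t)\in\mathbb R\times\mathbb R^n$ and a decision $x_t$ by

$$u_t=\pi_{\mathcal C}(u_{t-1}+v_t),\qquad v_t=(\langle f_t,x_t\rangle/\kappa,\,-f_t),\qquad x_{t+1}=\kappa\hat u_t/\tilde u_t.\tag{2}$$

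The same lifting has recently been extended to unbounded domains and other norms [8, 9].

The bottleneck in (2) is the conic projection. It is computed exactly in [7] for simplexes, some norm balls and some confidence regions. For other sets, [7, Section 4.4] proposes bisection on a scalar, with one call to $P_{\mathcal X}$ per step. This makes an iteration of CBA⁺ more expensive than a gradient step by a factor of order $\log(1/\varepsilon)$. We ask whether that factor is necessary.

**Reductions to root finding.** Bauschke, Bendit and Wang [2] also reduce projection onto a conic hull to a scalar problem. Similar reductions are known for the exponential cone [5], epigraphs [6], and proximal maps in a rank-one perturbation of a diagonal metric [3]. The scalar problem is often solved by a Newton-type method, whose fast convergence requires additional regularity.

Bisection is optimal for black-box root finding [12], and scalar convex minimization has a logarithmic lower bound [10]. These results do not settle the complexity of (1). The scalar reduction queries $P_{\mathcal X}$ along a single ray, whereas a general method can query anywhere. In the plane, we show that this freedom gives an exponential improvement. We know of no earlier lower bound for (1) with unrestricted queries.

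### 1.1 Our Contributions

- *Optimality of bisection.* For $n\ge3$, every randomized method needs $\Omega(\log(1/\varepsilon))$ projections on some smooth, strongly convex set (Theorem 3.1). This remains true if each query also returns all derivatives of $P_{\mathcal X}$.
- *No amortization.* For $n\ge3$, large $T$ and relative accuracy $\varepsilon\le1/T$, every deterministic implementation of CBA⁺ needs $\Omega(T\log(1/\varepsilon))$ projections in the worst case (Theorem 3.5). The hard losses have comparable norms and, after the first step, vary slowly.
- *Planar decision sets.* For $n=2$, we give a method that uses $\log_2\log_2(1/\varepsilon)+O(1)$ projections on every compact convex set (Theorem 4.1). This is optimal up to an additive constant for deterministic methods, and up to a constant factor for randomized ones.
- *Random payoffs.* For fixed $n\ge3$, a worst-case set and $u$ uniform in the unit ball, the optimal expected cost is $\Theta(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ (Theorem 4.2).

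One geometric fact explains the role of the dimension. Each candidate solution determines a ray of queries that would reveal it. In the plane, the rays of nearby candidates almost meet at a common focus. From dimension three on, two tangent directions have different foci, and no query can aim at both.

Our lower bounds concern the update (2) on sets given by an oracle. They do not restrict methods that use an explicit description of $\mathcal X$. Nor do they restrict other regret minimizers: gradient descent attains $O(\sqrt T)$ regret with $T$ projections.

## 2 Projection oracles and bisection

We rescale so that $\kappa=1$. Since $\pi_{\mathcal C}$ is positively homogeneous, we take $u=(\tilde u,\hat u)$ with $\|u\|\le1$.

A *method* receives $u$ and $\varepsilon$, queries $P_{\mathcal X}$ at adaptively chosen points, and returns a vector within distance $\varepsilon$ of $\pi_{\mathcal C}(u)$. It must work for every $\mathcal X$ and $u$. Only queries are counted. A randomized method must succeed with probability at least $2/3$ on each instance, and its cost is its expected number of queries. All our lower bounds allow a query at $z$ to return the germ of $P_{\mathcal X}$ at $z$, which determines its derivatives there.

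For $x\in\mathbb R^n$ and $a>0$, define

$$\alpha(x)=\frac{\langle u,(1,x)\rangle}{1+\|x\|^2},\qquad \nu(x)=\frac{\hat u}{\alpha(x)}-x\quad\text{when }\alpha(x)>0,$$

$$x_a=P_{\mathcal X}(\hat u/a),\qquad G(a)=a(1+\|x_a\|^2)-\langle u,(1,x_a)\rangle.$$

Write $\pi_{\mathcal C}(u)=\alpha^*(1,x^*)$, with $x^*\in\mathcal X$ and $\alpha^*\in[0,1]$. The following elementary facts are proved in Appendix A. The third is a quantitative form of the scalar reduction in [2, 7].

**Lemma 2.1.**

1. If $\alpha(x)>0$, then
$$u=\alpha(x)\big[(1,x)+(-\langle\nu(x),x\rangle,\nu(x))\big].\tag{3}$$
If also $x\in\mathcal X$, then $\pi_{\mathcal C}(u)=\alpha(x)(1,x)$ exactly when $\langle\nu(x),x'-x\rangle\le0$ for all $x'\in\mathcal X$. If $\alpha^*>0$, then $\alpha^*=\alpha(x^*)$.
2. Suppose $\alpha(x)>0$. Let $x'=x+h$ and $\beta=\langle x'-\nu(x),h\rangle/(1+\|x'\|^2)$. If $\beta<1$, then
$$\alpha(x')=(1-\beta)\alpha(x),\qquad(1-\beta)\nu(x')=\nu(x)-h+\beta x'.\tag{4}$$
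3. All difference quotients of $G$ lie in $[1,2]$, and $G(a)$ has the sign of $a-\alpha^*$. Moreover, $\|a(1,x_a)-\pi_{\mathcal C}(u)\|\le\sqrt2\,|a-\alpha^*|$.
4. Suppose two compact convex sets $\mathcal X,\mathcal X'$ agree outside a closed set $B$. If $P_{\mathcal X}(z)\notin B$, then $P_{\mathcal X}=P_{\mathcal X'}$ near $z$.

By Statement 3, bisection on $[0,1]$ succeeds with $\lceil\log_2(\sqrt2/\varepsilon)\rceil$ queries.

## 3 Lower bounds

### 3.1 One conic projection

**Theorem 3.1.** There are absolute constants $c_1,c_2,\varepsilon_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$.

1. If $n\ge3$, every randomized method has cost at least $c_1\log(1/\varepsilon)$ on some instance.
2. If $n=2$, every deterministic method has cost at least $\log_2\log_2(1/\varepsilon)-c_2$ on some instance. For randomized methods, one sixth of this bound holds.

The hard sets are strongly convex and have $C^\infty$ boundaries.

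We hide the solution inside nested perturbations of a ball, following the resisting-oracle approach of Nemirovski and Yudin [10]. The main step is Lemma 3.2, which controls queries from anywhere in $\mathbb R^n$.

**The base instance.** Let

$$\bar y=\tfrac12e_1,\qquad\bar\nu=\tfrac38e_2,\qquad o=\bar y-\bar\nu,\qquad Q(x)=\tfrac12\|x-o\|^2-\tfrac12\|\bar\nu\|^2.$$

Since $\|o\|=5/8$, the ball $\mathcal X_0=\{Q\le0\}$ has $\kappa=1$. For $y\in\partial\mathcal X_0$, the input

$$u_y=\tfrac12\big(1-\langle y-o,y\rangle,\ 2y-o\big)$$

satisfies $\alpha(y)=1/2$ and $\nu(y)=y-o$. Put $\bar u=u_{\bar y}$. For a general input, also define

$$\gamma(y)=\frac{\langle y,\nu(y)\rangle}{\|\nu(y)\|^2},\qquad b(y)=y-\gamma(y)\nu(y).$$

At $(\bar u,\bar y)$ we have $\gamma=0$ and $\|b\|=1/2$. The Jacobian of $\nu$ there is $\frac45(\bar y+\bar\nu)(\bar y-\bar\nu)^\top-I$, of norm at most $21/16$.

Let $W$ and $U$ be the closed balls of radius $\rho$ around $\bar u$ and $\bar y$. By continuity, we can fix an absolute constant $\rho\le1/100$ such that, for every $u\in W$, the map $\nu$ is 2-Lipschitz on $U$ and

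$$\alpha\ge\tfrac14,\qquad\tfrac13\le\|\nu\|\le1,\qquad|\gamma|\le\tfrac1{10},\qquad\|b\|\ge\tfrac25\quad\text{on }U.\tag{5}$$

Both $W$ and $U$ lie inside the open unit balls. The map $y\mapsto u_y$ is 2-Lipschitz on $U\cap\partial\mathcal X_0$.

We use two unit vectors orthogonal to $\nu(y)$. The first is $\tau_1(y)=b(y)/\|b(y)\|$. If $n=2$, let $\tau_2(y)=-\tau_1(y)$. If $n\ge3$, let $\tau_2(y)$ be the normalized projection of $e_3$ onto $\{y,\nu(y)\}^\perp$, which is well defined for small $\rho$.

Say that a query $z$ *$r$-hits* $y$ if

$$\|z-y-\lambda\nu(y)\|\le(1+\lambda)r\quad\text{for some }\lambda\ge0.$$

**Lemma 3.2 (No common focus).** Let $u\in W$ and $\delta>0$, and suppose that $y$, $y+\delta\tau_1(y)$ and $y+\delta\tau_2(y)$ lie in $U$. Let $r\le\delta/2000$ if $n\ge3$, and $r\le\delta^2/2000$ if $n=2$. Then no query $r$-hits all three points.

*Proof.* Write $\nu=\nu(y)$ and $\gamma=\gamma(y)$. We have $\delta\le1/50\le\|\nu\|/2$ and $r\le\delta/24$. Suppose $z$ hits $y$ with multiplier $\lambda$, and hits $y'=y+\delta\tau$ with multiplier $\lambda'$, where $\tau\in\{\tau_1,\tau_2\}$. We first show that this nearly determines $\lambda$.

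By (4), $(1-\beta)\nu(y')=\nu-\delta g$, where $|\beta|\le\delta/2$ and

$$g=\tau-\frac{\langle y',\tau\rangle\,y'}{1+\|y'\|^2},\qquad\|g\|\le1,\qquad\mu:=\langle g,\tau\rangle\in[\tfrac12,1].$$

Let $\sigma=\lambda'/(1-\beta)$, so that $\lambda'\le2\sigma$. Subtracting the two hitting relations gives

$$(\lambda-\sigma)\nu=\delta(\tau-\sigma g)+w,\qquad\|w\|\le\big(3(1+\sigma)+|\lambda-\sigma|\big)r.\tag{6}$$

Taking norms yields $|\lambda-\sigma|(\|\nu\|-r)\le(1+\sigma)(\delta+3r)$. Hence $|\lambda-\sigma|\le1+\sigma$ and $\|w\|\le4(1+\sigma)r$.

The $\tau$-component of (6) gives $|1-\sigma\mu|\le\|w\|/\delta\le(1+\sigma)/6$. It follows that

$$\sigma\le\tfrac72,\qquad\|w\|\le18r,\qquad|\sigma-1/\mu|\le36r/\delta.$$

Put $k=1-\delta\langle g,\nu\rangle/\|\nu\|^2\in[\frac12,\frac32]$. The $\nu$-component of (6) gives $|\lambda-\sigma k|\le18r/\|\nu\|\le9r/\delta$. Therefore

$$|\lambda-\Lambda(\tau)|\le63r/\delta,\qquad\text{where }\Lambda(\tau):=k/\mu.\tag{7}$$

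Let $p=\langle y,\tau\rangle$ and $m=1+\|y\|^2-p^2\in[1,2]$. Since $1+\|y'\|^2=m+(p+\delta)^2$, we obtain

$$\Lambda(\tau)=1+\frac{(p+\delta)(p+\delta+\gamma\delta)}{m}.$$

For $\tau_1$ we have $p=\|b(y)\|\ge2/5$. If $n\ge3$, then $p=0$ for $\tau_2$, so

$$\Lambda(\tau_1)-\Lambda(\tau_2)\ge\tfrac2{25}-2\delta^2\ge\tfrac1{15}.$$

If $n=2$, passing from $\tau_1$ to $\tau_2$ changes the sign of $p$, so

$$\Lambda(\tau_1)-\Lambda(\tau_2)=2\|b(y)\|\,\delta(2+\gamma)/m\ge\delta/15.$$

If $z$ hit all three points, (7) would bound this difference by $126r/\delta$. This is impossible because $126\cdot15<2000$. ∎

**The hard sets.** Choose a root $y_0\in\partial\mathcal X_0$ within distance $\rho/2$ of $\bar y$, the input $u=u_{y_0}\in W$, and a radius $r_1\le\rho/2$. For a small absolute constant $c\le1/2000$, set

$$\delta_k=cr_k,\qquad r_{k+1}=\begin{cases}c\,\delta_k,&n\ge3,\\ c\,\delta_k^2,&n=2.\end{cases}\tag{8}$$

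A *path* $y_0,\dots,y_K$ is obtained by choosing each $y_k$ among the three *children*

$$y_{k-1},\qquad y_{k-1}+\delta_k\tau_1(y_{k-1}),\qquad y_{k-1}+\delta_k\tau_2(y_{k-1}).$$

Let $B_k$ be the closed ball $B(y_k,r_{k+1})$. For $k\ge1$ it lies in the interior of $B(y_{k-1},r_k/2)$, so these balls are nested inside $B_0\subset U$. A query *misses* $y_k$ if it does not $r_{k+1}$-hit it.

Fix a smooth radial cutoff $\chi$ that equals one on $B(0,1/2)$ and vanishes outside $B(0,1)$. Let

$$Q_y(x)=\tfrac12\|x-y\|^2+\langle\nu(y),x-y\rangle.$$

Starting from $\Gamma_0=Q_{y_0}=Q$, define

$$\Gamma_k(x)=\Gamma_{k-1}(x)+\chi\Big(\frac{x-y_{k-1}}{r_k}\Big)\big(Q_{y_k}(x)-Q_{y_{k-1}}(x)\big),\qquad\mathcal X_k=\{\Gamma_k\le0\}.$$

**Lemma 3.3.** If $c$ is small enough, every path has the following properties.

1. We have $\frac12I\preceq\nabla^2\Gamma_k\preceq\frac32I$, and $\mathcal X_k$ is a smooth, strongly convex set with $\kappa=1$.
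2. For $\mathcal X=\mathcal X_K$, we have $\pi_{\mathcal C}(u)=\alpha(y_K)(1,y_K)$.
3. If $z$ misses $y_k$, then $P_{\mathcal X_K}=P_{\mathcal X_k}$ near $z$.

*Proof.* By induction, $\Gamma_k=Q_{y_k}$ on a neighborhood of $B_k$, and $\Gamma_K=\Gamma_k$ outside $B_k$.

The difference $Q_{y_k}-Q_{y_{k-1}}$ is affine, and its gradient has norm at most $3\delta_k$. Since $y_k-y_{k-1}\perp\nu(y_{k-1})$, its value at $y_k$ is $-\frac12\|y_k-y_{k-1}\|^2$. Its absolute value on $B_{k-1}$ is therefore at most $7\delta_kr_k$. The product rule gives $\nabla^2\Gamma_k=I+O(c)$ on $B_{k-1}$, and the Hessian is unchanged elsewhere. The set $\mathcal X_k$ agrees with $\mathcal X_0$ outside $U$, and $\Gamma_k(o)<0$. This proves Statement 1.

Statement 2 follows from Lemma 2.1(1), because $\Gamma_K(y_K)=0$ and $\nabla\Gamma_K(y_K)=\nu(y_K)$.

For Statement 3, suppose $x=P_{\mathcal X_k}(z)\in B_k$. Then $z=x+\lambda\nabla Q_{y_k}(x)$ for some $\lambda\ge0$, that is,

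$$z-y_k-\lambda\nu(y_k)=(1+\lambda)(x-y_k).$$

So $z$ hits $y_k$. A miss thus implies $x\notin B_k$, and Lemma 2.1(4) applies. ∎

Say that a procedure *locates* $y_K$ if it returns a point at distance less than $\delta_K/2$ from $y_K$. One output can locate at most one of three siblings.

**Proposition 3.4.** A deterministic procedure that queries $P_{\mathcal X_K}$ and locates $y_K$ for every path makes at least $K$ queries on some path. For a uniformly random path, any procedure that locates $y_K$ with probability at least $2/3$ makes at least $K/6$ queries in expectation.

*Proof.* Against a deterministic procedure, use Lemma 3.2 to choose a child $y_k$ missed by the $k$th query, and answer according to $\mathcal X_k$. By Lemma 3.3(3), this answer is valid for every continuation of the path. After fewer than $K$ queries, the last choice is still free and can be made to invalidate the output.

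For a random path, expose the choices as they are needed. At each query, expose new levels one at a time, until the query misses a newly exposed point or level $K$ is reached. The exposed levels determine the answer, so the remaining choices stay independent and uniform.

By Lemma 3.2, each exposure is a miss with conditional probability at least $1/3$. Each query produces at most one such miss. If $J$ levels are exposed in total, the expected number of queries is thus at least $\mathbb E[J]/3$. On the event $J<K$, the conditional success probability is at most $1/3$. Overall success probability $2/3$ requires $\mathbb P(J=K)\ge1/2$, and so $\mathbb E[J]\ge K/2$. ∎

*Proof of Theorem 3.1.* Take $y_0=\bar y$ and $r_1=\rho/2$. If $w=(\tilde w,\hat w)$ is within $\varepsilon\le1/8$ of $\alpha(y_K)(1,y_K)$, then $\tilde w\ge1/8$ by (5), and

$$\|\hat w/\tilde w-y_K\|\le2\varepsilon/\tilde w\le16\varepsilon.\tag{9}$$

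A successful method therefore locates $y_K$ whenever $\delta_K>32\varepsilon$.

For $n\ge3$, (8) gives $\delta_K=c^{2K-1}r_1$, which permits $K=\Omega(\log(1/\varepsilon))$. For $n=2$, it gives $c^3r_{k+1}=(c^3r_k)^2$. Hence $\delta_K\ge(c^3r_1)^{2^{K-1}}$, which permits $K=\log_2\log_2(1/\varepsilon)-O(1)$. Proposition 3.4 completes the proof. ∎

### 3.2 A full run of CBA⁺

Successive inputs in (2) can be close to each other, and an implementation can remember all previous queries. We show that this does not lower the worst-case order of the cost.

An *$\varepsilon$-implementation* starts from $u_0=0$ and a given $x_1\in\mathcal X$. On receiving $f_t$, it computes an aggregate $u_t$ with

$$\|u_t-\pi_{\mathcal C}(u_{t-1}+v_t)\|\le\varepsilon\|u_{t-1}+v_t\|,$$

and sets $x_{t+1}=\hat u_t/\tilde u_t$ when $\tilde u_t>0$. Accuracy is measured at the implementation's own state, so it need not track the exact trajectory. Bisection achieves this with $O(T\log(1/\varepsilon))$ queries over $T$ iterations.

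The tolerance $\varepsilon=1/T$ is a natural one. If the aggregates stay in $\mathcal C$ and $\|f_t\|\le L$, the orthogonality of $u_{t-1}$ and $v_t$ gives $\|u_{t-1}+v_t\|=O(L\sqrt T)$. The projection errors then sum to $O(L\sqrt T)$, the order of the regret bound in [7].

**Theorem 3.5.** Let $n\ge3$, let $T$ exceed an absolute constant, and let $\varepsilon\le1/T$. For every deterministic $\varepsilon$-implementation, there are a smooth, strongly convex set, an initial decision and losses $f_1,\dots,f_T$ on which it makes $\Omega(T\log(1/\varepsilon))$ queries. The losses satisfy $\|f_t\|=\Theta(1)$ for all $t$ and $\|f_{t+1}-f_t\|=O(T^{-1/2})$ for $t\ge2$. All constants are absolute.

*Proof.* We place independent hard instances on one ball, steer the implementation through them, and add their costs.

*Step 1: the set.* Let $r$ be a small absolute multiple of $T^{-1/2}$. Choose points $p_1=\bar y,p_2,\dots,p_T$ on $\partial\mathcal X_0$, within $\rho/4$ of $\bar y$, with pairwise distances at least $3r$ and consecutive distances $O(r)$. For example, traverse a two-dimensional grid in the tangent space row by row, in alternating directions, and lift it to the sphere.

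For each $t\ge2$, draw an independent uniform path of depth $K$ with root $p_t$ and $r_1=r$. Call its last point $y^t$, and put $y^1=\bar y$. The corresponding perturbations of $Q$ are supported in the disjoint balls $B(p_t,r)$. Add all of them to $Q$ to obtain $\Gamma$, and let $\mathcal X=\{\Gamma\le0\}$. The Hessian bounds of Lemma 3.3 still hold, and $\kappa=1$. Since $r=\Omega(\sqrt\varepsilon)$, we can take $K=\Omega(\log(1/\varepsilon))$ with $\delta_K>32\varepsilon$.

*Step 2: the losses.* Take $x_1=o$ and $f_1=-(\bar y+\frac{80}9\bar\nu)$. Then $v_1=(1,\bar y+\frac{80}9\bar\nu)$, whose conic projection is $(1,\bar y)$ by Lemma 2.1(1). Thus $u_1=(1,y^1)+O(\varepsilon)$.

For $t\ge2$, let $\alpha_t,\nu_t$ be the maps associated with the input $u_{p_t}$, and choose

$$f_t=-\tilde u_{t-1}\,\nu_t(x_t).$$

By (3),

$$u_{t-1}+v_t=s_tu_{p_t},\qquad s_t=\tilde u_{t-1}/\alpha_t(x_t).$$

So $u_t/s_t$ is within $\varepsilon$ of $\alpha_t(y^t)(1,y^t)$, and (9) gives $\|x_{t+1}-y^t\|\le16\varepsilon$. By induction, $\tilde u_{t-1}>0$ and $x_t\in U$, so the losses are well defined.

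To bound their size, let $F_t(x)=\alpha_t(x)\sqrt{1+\|x\|^2}$. Then

$$\frac{\|u_t\|}{\|u_{t-1}\|}=\frac{F_t(y^t)+O(\varepsilon)}{F_t(x_t)}.$$

The gradient of $F_t$ at $y^t$ is a bounded multiple of $\nu_t(y^t)=\nabla\Gamma(y^t)$. Since $\Gamma$ vanishes at both $y^t$ and $y^{t-1}$ and has bounded Hessian, $\langle\nabla\Gamma(y^t),y^{t-1}-y^t\rangle=O(r^2)$. Taylor's theorem gives $F_t(x_t)=F_t(y^t)+O(r^2+\varepsilon)$.

The ratio above is therefore $1+O(1/T)$. Hence $\|u_t\|=\Theta(1)$ throughout the run, and $\|f_t\|=\Theta(1)$ by (5). Also $\tilde u_t=\tilde u_{t-1}+O(r)$ and $\nu_t(x_t)=p_t-o+O(r)$, which gives the bound on $f_{t+1}-f_t$.

*Step 3: the count.* Charge a query $z$ to index $t\ge2$ if $P_{\mathcal X_0}(z)\in B(p_t,r)$. By Lemma 2.1(4), an uncharged query is answered as for $\mathcal X_0$.

For a query charged to $t$, consider the set carrying only perturbation $t$. Its projection of $z$ also lies in $B(p_t,r)$, since otherwise Lemma 2.1(4) would make it equal to $P_{\mathcal X_0}(z)$. By the same lemma, this set and $\mathcal X$ give the same answer. So the answer depends only on path $t$.

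Fix $t$ and condition on the other paths. The losses are computed from the implementation's own states, so path $t$ influences the run only through queries charged to $t$. Since $x_{t+1}$ locates $y^t$, Proposition 3.4 shows that the expected number of these queries is at least $K/6$. Summing over $t$, some choice of paths requires at least $(T-1)K/6$ queries. That choice determines the set and the loss sequence. ∎

## 4 Improving on bisection

### 4.1 Planar decision sets

In the plane, the two values of $\Lambda$ in Lemma 3.2 have a common limit as $\delta\to0$. The corresponding query is the center of curvature of a level curve of the angle between $u$ and $(1,x)$. Algorithm 1 queries this point, after an initialization of constant length $m_0$.

**Algorithm 1 (Conic projection in the plane).**

1. If $G(\varepsilon/2)\ge0$, return $0$.
2. Choose $a\in\{\varepsilon/2,\ \max(\tilde u,\varepsilon/2)\}$ minimizing $|G(a)|$. If $G(a)=0$, return $a(1,x_a)$.
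3. Repeat $m_0$ times: $a\leftarrow a-G(a)/2$. Then set $x=x_a$.
4. Repeat $\lceil\log_2\log_2(1/\varepsilon)\rceil$ times: choose a unit vector $\tau\perp\nu(x)$ and set
$$\mu=1-\frac{\langle x,\tau\rangle^2}{1+\|x\|^2},\qquad x\leftarrow P_{\mathcal X}\big(x+\nu(x)/\mu\big).$$
5. Return $\alpha(x)(1,x)$.

**Theorem 4.1.** Let $n=2$ and $\varepsilon\le1/4$. For a sufficiently large absolute constant $m_0$, Algorithm 1 has error at most $\varepsilon$ for every $\mathcal X$ and $u$. It makes $\log_2\log_2(1/\varepsilon)+O(1)$ queries.

The constant is uniform, including for sets with corners and inputs arbitrarily close to $\mathcal C$ or its polar cone.

*Proof.* The early returns are correct by Lemma 2.1(3). Otherwise $\alpha^*>\varepsilon/2$. Put $\nu^*=\nu(x^*)$, $D=\|\nu^*\|$ and $s=\min(1,D)$.

The first candidate in Step 2 is within $\alpha^*$ of $\alpha^*$. By (3), the second is within $\alpha^*D$. The chosen candidate thus satisfies

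$$|a-\alpha^*|\le|G(a)|\le2\alpha^*s.$$

In particular, the algorithm has already stopped if $D=0$. Each update in Step 3 moves $a$ toward $\alpha^*$ without crossing it, and at least halves the error.

For $x\in\mathcal X$, define

$$h=x-x^*,\qquad\zeta=-\langle\nu^*,h\rangle\ge0,\qquad\Delta(x)=\sqrt{\|h\|^2+\zeta}.$$

If $x=P_{\mathcal X}(x^*+\lambda\nu^*+\xi)$, the projection inequality tested at $x^*$ reads $\|h\|^2+\lambda\zeta\le\langle\xi,h\rangle$. Consequently,

$$\Delta\big(P_{\mathcal X}(x^*+\lambda\nu^*+\xi)\big)\le\sqrt2\,\|\xi\|\qquad\text{for }\lambda\ge\tfrac12.\tag{10}$$

The query $\hat u/a$ has this form with $\lambda=\alpha^*/a$ and $\xi=(\lambda-1)x^*$. Step 3 therefore ends with $\Delta(x)=O(2^{-m_0}s)$.

Now suppose $\Delta(x)=\delta s$, with $\delta$ below a small absolute constant. Let $\tau^*$ be a unit vector orthogonal to $\nu^*$, and let $t=\langle h,\tau^*\rangle$. The component of $h$ along $\nu^*$ has length $\zeta/D\le\delta^2s$. Because $n=2$, this means $h=t\tau^*+O(\delta^2s)$. Applying (4) at $x^*$ gives

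$$\beta=\frac{t\langle x,\tau^*\rangle}{1+\|x\|^2}+O(\delta^2s)=O(\delta s),\qquad(1-\beta)\nu(x)=\nu^*-h+\beta x=\nu^*+O(\delta s).$$

Since $s\le D$, we get $\alpha(x)>0$, $\nu(x)\ne0$ and $\tau=\pm\tau^*+O(\delta)$. Taking the $\tau^*$-component yields

$$\langle\nu(x),\tau^*\rangle=-\mu t+O(\delta^2s).$$

As $\mu\in[\frac12,1]$, the next query $z=x+\nu(x)/\mu$ satisfies

$$\langle z-x^*,\tau^*\rangle=O(\delta^2s),\qquad\langle z-x^*,\nu^*\rangle/D^2=1/\mu+O(\delta)\ge\tfrac12.$$

By (10), $\Delta(P_{\mathcal X}(z))\le A\delta^2s$ for an absolute constant $A\ge3$.

Choose $m_0$ so that the initial $\delta$ is in the required range and $A\delta\le1/2$. After $k$ repetitions of Step 4, we have $A\delta\le2^{-2^k}$. By (4), the output error is

$$\alpha^*\|(0,h)-\beta(1,x)\|\le\delta+\sqrt2(\delta/2+\delta^2)\le3\delta\le\varepsilon.\qquad∎$$

### 4.2 Random payoffs

The sets in Section 3.1 are tailored to the input $u$. If the input is drawn at random after the set is chosen, the optimal saving over bisection is a factor of order $\log\log(1/\varepsilon)$.

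**Theorem 4.2.** Fix $n\ge3$, and let $u$ be uniform in the unit ball of $\mathbb R^{n+1}$. As $\varepsilon\to0$,

$$\inf_{\text{methods}}\ \sup_{\mathcal X}\ \mathbb E[\text{number of queries}]=\Theta\!\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right).$$

The infimum is over the randomized methods of Section 2, and the constants may depend on $n$. A deterministic method attains the upper bound.

Appendix B contains the proof. The upper bound uses the principle that a Lipschitz function is nearly affine at most locations and scales, familiar from quantitative differentiation [4]. The average-case analysis of secant methods in [11] concerns smooth random functions. Here the function is chosen adversarially, and only the right-hand side of the equation is random.

## 5 Conclusion

With access to the decision set only through projections, the bisection step of CBA⁺ has optimal worst-case order in every dimension $n\ge3$. For deterministic implementations with $\varepsilon\le1/T$, the same holds over a long run. The cost falls exponentially in the plane, and by a doubly logarithmic factor for uniformly random payoffs in fixed dimension $n\ge3$. Two questions remain open: the optimal leading constant for $n\ge3$, and whether Theorem 3.5 holds when the losses must come from self-play in a fixed bilinear game.

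## Appendix A. Proof of Lemma 2.1

**1.** The definitions give $\hat u=\alpha(x)(x+\nu(x))$ and $\tilde u=\alpha(x)(1-\langle\nu(x),x\rangle)$, which is (3). Thus

$$\langle u-\alpha(x)(1,x),\,(1,x')\rangle=\alpha(x)\langle\nu(x),x'-x\rangle.$$

By Moreau's decomposition, a point $w\in\mathcal C$ equals $\pi_{\mathcal C}(u)$ exactly when $u-w$ is orthogonal to $w$ and has nonpositive inner product with all of $\mathcal C$. This proves the equivalence. The orthogonality also gives $\alpha^*=\alpha(x^*)$ when $\alpha^*>0$.

**2.** Take the inner product of (3) with $(1,x')$ and divide by $1+\|x'\|^2$ to get the first identity. Then $(1-\beta)\nu(x')=x+\nu(x)-(1-\beta)x'$, which is the second.

**3.** Let $\varphi(a)=\min_{x\in\mathcal X}\frac12\|a(1,x)-u\|^2$. For $a>0$, the minimum is attained at $x_a$. The function $a\mapsto\operatorname{dist}^2(\hat u,a\mathcal X)$ is convex, being a partial minimum over the convex set $\mathcal C$. Hence $\varphi(a)-a^2/2$ is convex. Since $\|x\|\le1$ on $\mathcal X$, the function $\varphi(a)-a^2$ is a minimum of concave functions, and so is concave.

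It follows that $\varphi$ is differentiable on $(0,\infty)$ and that the difference quotients of $\varphi'$ lie in $[1,2]$. The quadratic obtained by fixing $x=x_a$ touches $\varphi$ from above at $a$, so $\varphi'(a)=G(a)$. The sign statement holds because $\alpha^*$ minimizes $\varphi$ on $[0,\infty)$.

If $\alpha^*>0$, the projection inequality gives

$$\|a(1,x_a)-\pi_{\mathcal C}(u)\|^2\le2\big(\varphi(a)-\varphi(\alpha^*)\big)\le2(a-\alpha^*)^2.$$

If $\alpha^*=0$, use $\|a(1,x_a)\|\le\sqrt2\,a$.

**4.** For $z'$ near $z$, the point $P_{\mathcal X}(z')$ lies outside $B$. It is therefore a local minimizer of the distance to $z'$ over $\mathcal X'$. By convexity, it is the global minimizer. ∎

## Appendix B. Proof of Theorem 4.2

Constants in this appendix may depend on $n$.

### B.1 Upper bound

Let $M=1+\lceil(\log_2(1/\varepsilon))^{1/3}\rceil$ and $K=\lceil\log_M(\sqrt2/\varepsilon)\rceil$. Return $0$ if $G(\varepsilon/2)\ge0$. Otherwise $\alpha^*$ lies in $I_0=[\varepsilon/2,1+\varepsilon/2]$, and we evaluate $G$ at its right endpoint.

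Given an interval $I$ containing $\alpha^*$, with $G$ known at its endpoints, divide it into $M$ equal parts. Start at the part containing the zero of the secant line. Move one part at a time, following the signs of $G$ at the endpoints, until $\alpha^*$ is bracketed. After $K$ stages, return $a(1,x_a)$ for an endpoint $a$ of the last interval. Lemma 2.1(3) bounds the error by $\varepsilon$.

Fix $\hat u$. The function $H=G+\tilde u$ does not depend on $\tilde u$. Let $m_I\in[1,2]$ be its secant slope on $I$, and let $\sigma_I$ be the average of $|m_J-m_I|$ over the $M$ parts $J$ of $I$. At each subdivision point, $G$ differs from its secant line by at most $\sigma_I|I|$. The two therefore have the same sign at subdivision points farther than $\sigma_I|I|$ from the zero of that line. So the stage costs $O(1+M\sigma_I)$ queries.

For $a$ uniform in $I_0$, let $I_k(a)$ be the interval of stage $k$ containing $a$. The slopes $m_{I_k(a)}$ form a martingale with values in $[1,2]$. By Jensen's inequality and orthogonality of the increments, $\sum_{k<K}\mathbb E\,\sigma_{I_k(a)}^2\le1$. Cauchy–Schwarz then gives

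$$\int_{I_0}\sum_{k<K}\sigma_{I_k(a)}\,da\le\sqrt K.$$

Finally, $\tilde u=H(\alpha^*)$ and $H$ is 2-Lipschitz, so the corresponding integral over $\tilde u$ is at most $2\sqrt K$. Integrating over $\hat u$, the expected cost is

$$O(K+M\sqrt K)=O\big(\log(1/\varepsilon)/\log\log(1/\varepsilon)\big).$$

### B.2 Lower bound

We construct one random set that is hard for every input near $\bar u$.

**Tilting the ball.** For an affine function $\ell$, consider the following equations in $(y,t)$:

$$(Q+\ell)(y)=0,\qquad\nabla(Q+\ell)(y)=t\,\nu(y).\tag{11}$$

At $(u,\ell)=(\bar u,0)$ they have the solution $(\bar y,1)$, with Jacobian

$$(h,t')\mapsto\big(\langle\bar\nu,h\rangle,\ h-D\nu\,h-t'\bar\nu\big).$$

For nonzero $h\perp\bar\nu$, we have $\langle h,h-D\nu\,h\rangle=2\|h\|^2-\frac45\langle\bar y,h\rangle^2>0$, so this Jacobian is invertible. The implicit function theorem gives a smooth solution $y(u,\ell)$ near $(\bar u,0)$, with $t\ge1/2$.

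For $u=\bar u$, we have $y(\bar u,Q_{y'}-Q)=y'$ whenever $y'$ is near $\bar y$. Differentiate this identity at $\bar y$ in the direction $\tau_j(\bar y)$, for $j=1,2$. The derivative of $Q_{y'}$ is an affine function vanishing at $\bar y$, say $\langle d_j,\cdot-\bar y\rangle$. Thus

$$D_\ell y(\bar u,0)\big[\langle d_j,\cdot-\bar y\rangle\big]=\tau_j(\bar y).\tag{12}$$

Set $d_0=\tau_0=0$.

**The random set.** Fix a depth $K$, let $\eta=1/(40n)$, and let $c$ be small in terms of $n$. Define

$$s_1=c,\qquad\delta_k=cs_k/K^3,\qquad s_{k+1}=c\delta_k,\qquad r_k=\sqrt n\,s_k.$$

Let $\psi$ be a smooth cutoff supported inside $(-\frac12,\frac12)^n$ and equal to one at distance at least $\eta/K$ from the boundary of this cube. Choose it with first and second derivatives of size $O(K)$ and $O(K^2)$.

At each level $k\le K$, take a grid of cubes of side $s_k$ with an independent uniform shift. Give each cube contained in $U$ an independent uniform label $j\in\{0,1,2\}$. If its center is $q$, add to $Q$ the function

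$$\delta_k\,\psi\big((x-q)/s_k\big)\,\langle d_j,x-q\rangle.$$

Each level has gradient $O(K\delta_k)$ and Hessian $O(c/K)$. The resulting function $\Gamma$ is therefore strongly convex, and $\mathcal X=\{\Gamma\le0\}$ has $\kappa=1$. Its distribution does not depend on $u$.

**The hidden path.** Fix $u$ in a small ball $W'\subset W$ around $\bar u$. Put $\ell_0=0$ and $y_0=y(u,0)$. Let $q_k$ and $j_k$ be the center and label of the level-$k$ cube containing $y_{k-1}$, and define

$$\ell_k=\ell_{k-1}+\delta_k\langle d_{j_k},\cdot-q_k\rangle,\qquad y_k=y(u,\ell_k),\qquad B_k=B(y_k,r_{k+1}).$$

By shrinking $c$ and $W'$, we can keep every $\ell_k$ arbitrarily close to $0$, and every $y_k$ and $q_k$ arbitrarily close to $\bar y$, uniformly in $K$. By (12) and continuity of the derivative, we may thus assume

$$\|y_k-y_{k-1}-\delta_k\tau_{j_k}(y_{k-1})\|\le\delta_k/8000.\tag{13}$$

Call level $k$ *bad* if $y_{k-1}$ is within $2\eta s_k/K$ of the boundary of its cube. The shift is independent of $y_{k-1}$, so this has probability at most $4n\eta/K$. With probability at least $9/10$, no level is bad.

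Suppose levels $1,\dots,k$ are not bad. By (13), $B_k$ lies in the interior of the region where the cutoff of the $k$th cube equals one. That cube lies in $B_{k-1}$. By induction, $Q$ and the first $k$ levels sum to $Q+\ell_k$ near $B_k$. In particular, if no level is bad, (11) and Lemma 2.1(1) give $\pi_{\mathcal C}(u)=\alpha(y_K)(1,y_K)$.

The levels deeper than $k$ have total gradient of norm at most $r_{k+1}$. Hence $\|\nabla\Gamma(x)-t\nu(y_k)\|\le2r_{k+1}$ on $B_k$, with $t\ge1/2$ as in (11). Writing $z=x+\lambda\nabla\Gamma(x)$ for $x=P_{\mathcal X}(z)$, we obtain

$$P_{\mathcal X}(z)\in B_k\quad\Longrightarrow\quad z\text{ is a }4r_{k+1}\text{-hit of }y_k.\tag{14}$$

Say that $z$ *misses* $y_k$ if the conclusion of (14) fails. Every query misses at least one of the three possible values of $y_k$. Otherwise, by (13) and the Lipschitz bound on $\nu$, it would hit all three points $y_{k-1}+\delta_k\tau_j(y_{k-1})$ with tolerance $4r_{k+1}+\delta_k/4000\le\delta_k/2000$, contrary to Lemma 3.2.

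**Counting queries.** Reveal all grid shifts. To *expose level $k$*, reveal every label except those of the cubes of level greater than $k$ that are contained in $B_k$. These hidden collections are nested, and each is determined by the revealed labels. The next label $j_{k+1}$ is hidden and remains uniform. If $z$ misses $y_k$, then (14) holds for every assignment of the hidden labels, and Lemma 2.1(4) shows that the answer does not depend on them.

Expose level $0$ at the start and proceed as in Proposition 3.4. If the next level is bad, reveal everything and stop counting. If $J$ further levels are exposed by this procedure, the expected number of queries is at least $\mathbb E[J]/3$.

By (13), the three candidates for $y_K$ are at least $\delta_K/2$ apart. If $\delta_K>64\varepsilon$, then (9) shows that an output is correct for at most one of them. Success probability $2/3$ therefore requires

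$$\mathbb P(J=K)\ge\tfrac12-\tfrac3{20}\ge\tfrac13,$$

where we have allowed the method to succeed whenever some level is bad. The expected cost is at least $K/9$.

Since $\delta_K=(c^2/K^3)^K$, we can take $K=\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$. The bound holds for every $u\in W'$ with the same distribution of $\mathcal X$, and $W'$ has positive probability independent of $\varepsilon$. Averaging over $u$ and then selecting $\mathcal X$ proves the lower bound. ∎
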